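# Pathlet Compression: The $n^{7/9}$ Law and a Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the subtrajectory-clustering model of Agarwal, Fox, Munagala, Nath, Pan and Taylor, one pays for each pathlet in a dictionary, for the Fréchet distance from each subtrajectory to its pathlet, and for gaps. We ask how the optimal cost grows with the number $n$ of trajectories when they are smooth but follow no common road network.

For densely sampled planar curves with three bounded derivatives, the worst-case cost is $\Theta(n^{7/9})$. A fixed dictionary of parabolic arcs attains this bound. Further smoothness does not help: the lower bound holds for random cubics, and for arbitrary smooth graphs perturbed by random cubics. Restricting to straight pathlets, or to clusters of whole trajectories, can lose a polynomial factor.

For such perturbed inputs we give a linear-time $(1+\eta)$-approximation, for every fixed $\eta>0$ and all large $n$. The published guarantees for this objective are logarithmic. For independent, identically distributed inputs of this kind, we prove that the optimal cost divided by $n^{7/9}$ converges almost surely, and we give a formula for the limit.

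**KEYWORDS.** Subtrajectory clustering; pathlets; quantization; smoothed analysis; approximation scheme

## 1 INTRODUCTION

A pathlet dictionary describes a collection of trajectories by a small set of shared pieces. Agarwal et al. [1] made this precise with an objective modeled on facility location. They presented pathlets as a form of compression and dimension reduction, intended also for movement that is not confined to roads. They did not ask how much compression is possible.

Without roads, it is not clear that there is much to share. Giving each of $n$ trajectories its own pathlet costs $\Theta(n)$. Clustering whole trajectories can be almost as bad. There are $n$ functions with three bounded derivatives that are pairwise $\Omega(\log^{-3}n)$ apart [15], and clustering them whole costs $\Omega(n/\log^3 n)$. By comparison, facility location on $n$ random points in a square costs $\Theta(n^{2/3})$ [11, 18].

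We show that cutting trajectories into pathlets restores a polynomial saving, and we find its exponent. An arc of length $\ell$ is within $O(\ell^3)$ of a parabola. To specify the parabola, we need its location, height, slope and curvature to precisions $\ell,\ell^3,\ell^2,\ell$. This gives $\ell^{-7}$ pathlets and total error $n\ell^2$, which balance at $n^{7/9}$. Our main task is to show that no other use of pathlets does better, and then to understand good dictionaries well enough to compute nearly optimal ones.

### 1.1 Contributions

Throughout, the weights in the objective are fixed, the trajectories have $m$ points in total, and consecutive samples are $o(n^{-1/3})$ apart.

**Growth rate.** Any $n$ curves with three bounded derivatives have a clustering of cost $O(n^{7/9})$ (Section 4). Every *spread* input costs $\Omega(n^{7/9})$, whatever the shapes and lengths of the pathlets (Section 3). Being spread is a deterministic non-concentration condition on graphs of functions. It holds with high probability when arbitrary smooth functions are perturbed by independent random cubics of any fixed size.

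The proof also shows that every constant-factor solution does most of its covering with pathlets of length about $n^{-1/9}$. On suitable random cubics, straight pathlets and whole-trajectory clusters each cost $\Omega(n^{4/5})$.

**Algorithm.** For every $\eta>0$, we give a deterministic $O(m)$-time algorithm that is a $(1+\eta)$-approximation on all sufficiently large spread inputs (Section 5). The main technical step converts an optimal clustering, at small extra cost and without leaving gaps, into one whose pathlets all have comparable lengths. The dependence on $\eta$ is an iterated exponential.

**Limit law.** For independent samples from a distribution satisfying a density condition, the optimal cost is almost surely asymptotic to a constant times $n^{7/9}$ (Section 6). The constant depends only on the distribution of a curve's value and first three derivatives at each point, and on the weights for pathlets and distances. It does not depend on the gap penalty.

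### 1.2 Prior Work

Chen et al. [7] studied pathlets on road networks, and Lee et al. [16] clustered straight pieces of trajectories. For the objective used here, Agarwal et al. [1] proved NP-hardness and gave a polynomial-time $O(\log m)$-approximation. They also gave an $O(\log^2m)$-approximation in $\tilde O(m^2)$ time for packed curves, a class that includes our inputs. We know of no published improvement. Our guarantee is stronger but applies to a narrower class.

Later work [2, 8, 13] gives bicriteria approximations for a different problem: covering by curves of bounded complexity within a prescribed radius. Near-linear-time approximation schemes are known for clustering whole curves around centers of bounded complexity [9].

Several of our tools are borrowed. The lattice of polynomial pieces goes back to Kolmogorov and Tikhomirov [15] and is counted explicitly by Arias-Castro, Efros and Levi [3]. Our upper bound balances that count against the assignment cost. Our prices use the radii of Mettu and Plaxton [17], which Bădoiu et al. [4] used to estimate facility-location costs. We also use the stopping-time decomposition of Calderón and Zygmund [6], Karp's partitioning method [14], and shifted grids [12]. The perturbation model follows smoothed analysis [19]. The limit law is an analogue of the theorems of Beardwood, Halton and Hammersley [5] and Zador [20].

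## 2 THE MODEL

**Clusterings.** Trajectories and pathlets are finite sequences of points in $\mathbb R^2$. A subtrajectory is a contiguous subsequence of a trajectory. The discrete Fréchet distance $\mathsf{fr}$ is the minimum, over monotone couplings, of the largest distance between coupled points. It exceeds the continuous Fréchet distance by at most the length of the longest edge [10].

As in [1], a clustering is a multiset $\mathcal P$ of arbitrary pathlets. Each $P\in\mathcal P$ is assigned a set $\mathcal T(P)$ containing at most one subtrajectory of each trajectory. Assigned subtrajectories may overlap. If $\tau(T)$ is the fraction of points of $T$ left uncovered, the cost is
$$\mu=c_1|\mathcal P|+c_2\sum_T\tau(T)+c_3\sum_{P\in\mathcal P}\sum_{S\in\mathcal T(P)}\mathsf{fr}(S,P).$$
The weights $c_1,c_2,c_3>0$ are constants, and $\mathrm{OPT}$ is the infimum of $\mu$.

**Smooth inputs.** Fix $B\ge10$ and a function $h=h(n)=o(n^{-1/3})$. A *smooth input* is given by functions $Y_1,\dots,Y_n\in C^3[0,1]$ with $|Y_i^{(j)}|\le B$ for $0\le j\le3$. The trajectory $T_i$ lists the points $(x,Y_i(x))$ for an increasing sequence of abscissas from $0$ to $1$, with steps in $[h/B,h]$. Thus $m=\Theta(n/h)$. Algorithms see only the samples and run on a real RAM with the floor function.

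**Rescaling.** Dividing the objective by $c_1$, we assume $c_1=1$. Put
$$\ell=(c_3n)^{-1/9},\qquad L=\ell^{-1},\qquad V=\ell^{-7},\qquad \omega=c_3\ell^3 .$$
We work with the *curves* $y_i(s)=\ell^{-3}Y_i(\ell s)$ on $[0,L]$, which satisfy $|y_i^{(j)}|\le B\ell^{j-3}$. Lengths refer to these coordinates unless we call them *original*.

Each curve has *mass* $\omega$, so the total mass is $\ell^{-6}$. The *volume* of the part of a curve above a set of abscissas is $\omega$ times the length of that set. The total volume is $V$. An assignment at Fréchet distance $r\ell^3$ costs $\omega r$, and we call $r$ its *error*.

**Spread inputs.** A smooth input is *spread*, with constant $B'$, if the following hold.

* **(S1)** The curves meeting any vertical segment of length $e$ have mass at most $B'(e\ell^{-3}+\ell^2)$.
* **(S2)** For $t,e\ge\ell^3$, the curves staying within $e$ of any given function on any given interval of length $t$ have mass at most $B'(\min\{e^3/t^3,\ e^4/t^6\}+\ell^2)$.

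Implied constants depend only on $B$, $B'$ and the weights, unless a subscript indicates otherwise. We take $n$ large after fixing all other parameters. All $o(\cdot)$ terms are uniform over inputs unless a distribution has been fixed.

A random function $Y$ obeying the derivative bounds is *regular* if $(Y(x+jt))_{j=0}^3$ has density at most $Bt^{-6}$ whenever $[x,x+3t]\subseteq[0,1]$. Consider any smooth function plus a random cubic whose coefficient vector has bounded support and bounded density. This sum is regular for a suitable $B$, because the Vandermonde determinant of the four abscissas is $12t^6$. An example with $B=10$ and $Y''\ge1$ is $x^2$ plus a cubic with coefficients uniform in $[0,1]^4$.

**Lemma 2.1.** *Independent regular functions, not necessarily identically distributed, form a spread input with probability $1-2^{-\Omega(n^{1/9})}$, for a suitable constant $B'$.*

*Proof.* Take four equally spaced abscissas spanning the interval in (S2). The four values of $y_i$ there have joint density $O(\ell^6t^{-6})$. Hence the curves passing through four given vertical windows of length $O(e)$ have expected mass $O(e^4/t^6)$. The third difference of the values is $O(t^3)$, so three of them confine the fourth to an interval of length $O(t^3)$. The expected mass is therefore also $O(e^3/t^3)$.

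A single value $Y_i(x)$ has density $O(1)$: make $x$ the first or last of four abscissas with spacing $1/6$. This gives expected mass $O(e\ell^{-3})$ in (S1), where we may assume $e\ge\ell^5$.

Round the first abscissa, the spacing and the window ends to multiples of $\ell^8$. Since $|y_i'|\le B\ell^{-2}$, it suffices to enlarge the windows by a constant factor, and only $n^{O(1)}$ configurations remain. By Chernoff's bound, the number of curves in a configuration exceeds six times its mean plus $\ell^2/\omega$ with probability at most $2^{-\ell^2/\omega}$. Finally, $\ell^2/\omega=\Theta(n^{1/9})$. □

**Lemma 2.2.** *Let $D$ be the difference of two curves, and suppose $|D|\le r$ on an interval $I$ of length $t$. Put $t'=\min\{t,1\}$.*

1. *On $I$ we have $|D^{(j)}|=O(r/t^j+t^{3-j})$ for $j=1,2$.*
2. *Within distance $\delta\le t'$ of $I$ we have $|D|\le r+O\big((\delta/t')(r+t'^3)\big)$.*

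*Proof.* The Taylor parabola of $D$ at any point of $I$ is bounded by $r+O(t^3)$ on $I$. Markov's inequality for polynomials gives (1). For (2), apply (1) to the subinterval of length $t'$ at either end of $I$ and use Taylor's formula. □

## 3 LOWER BOUND

We distribute the cost of a clustering among its assignments and show that each pays at least a constant per unit of length. Fix a spread input and a clustering of cost $\mu$ with no unused pathlets.

### 3.1 Prices

Let $r_a$ be the error of assignment $a$. Clamp the original abscissas of all pathlets to $[0,1]$. This increases no distance, and we keep the old values $r_a$ as upper bounds.

Let $I_P$ be the smallest interval containing the abscissas of $P$. Its length is the *width* of $P$. For an assignment $a$ to $P$, write $I_a=I_P$ and $t_a=|I_P|$. The *range* of $a$ is the interval spanned by the abscissas of its subtrajectory. Its endpoints are within $r_a\ell^2$ of those of $I_a$.

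Define $\varrho_P$ by $\omega\sum_a\max\{\varrho_P-r_a,0\}=1$, summing over the assignments to $P$. The *price* of such an assignment is $p_a=\max\{\varrho_P,r_a\}$. For each pathlet we have $\omega\sum_a p_a=1+\omega\sum_a r_a$. Summing over pathlets gives
$$\omega\sum_a p_a\le\mu.\tag{1}$$

**Lemma 3.1.** *Let $a,b$ assign subtrajectories of $T_i,T_j$ to the same pathlet. On the range of $a$,*
$$|y_i-y_j|\le W(r_a+r_b)+O(\ell^3),$$
*where $W=O(1)$ is the maximum of $(1+Y_j'(\ell s)^2)^{1/2}$ over all $s$ within $(r_a+r_b)\ell^2$ of that range.*

*Proof.* Each sample of the first subtrajectory is within original distance $(r_a+r_b)\ell^3$ of a point on the graph of $Y_j$. The mean value theorem and Cauchy–Schwarz give the bound at the samples. Between samples, $Y_i-Y_j$ differs from its linear interpolant by $O(h^2)=O(\ell^6)$. □

**Lemma 3.2.** *A pathlet $P$ of width $t$ has $\varrho_P=\Omega(\max\{\ell^{3/2},\,t^{3/4},\,t^{6/5}\})$.*

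*Proof.* Write $\varrho=\varrho_P$, and call an assignment to $P$ *near* if $r_a\le\varrho$. The near assignments come from distinct curves, of total mass at least $1/\varrho$. These curves all meet a vertical segment of length $O(\varrho)$ through the first point of $P$. By (S1), $1/\varrho=O(\varrho\ell^{-3}+\ell^2)$, so $\varrho=\Omega(\ell^{3/2})$. This proves the lemma for $t\le\ell^2$.

Suppose $\ell^2\le t\le L$. If $\varrho\ell^2\ge t/3$, the claim is immediate. Otherwise the range of each near assignment contains the middle third of $I_P$. By Lemma 3.1, all near curves stay within $O(\varrho)$ of one of them on that third. By (S2),
$$1/\varrho=O\big(\min\{\varrho^3/t^3,\ \varrho^4/t^6\}+\ell^2\big).$$
So either $\varrho^4=\Omega(t^3)$ and $\varrho^5=\Omega(t^6)$, or $\varrho=\Omega(\ell^{-2})$. Both alternatives imply the claim. □

The exponents $3/4$ and $6/5$ lie on opposite sides of $1$. Thus both narrow and wide pathlets are expensive per unit of length.

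### 3.2 Analysis

**Lemma 3.3.** *The parts of the curves that lie above none of their own intervals $I_a$ have total volume $O(\ell^{1/2}\mu)$.*

*Proof.* Every abscissa is within $h/\ell\le\ell^2$ of the abscissa of a sample of $T_i$. If assignment $a$ covers that sample, the abscissa is within $(r_a+1)\ell^2$ of $I_a$. By Lemma 3.2, this margin is $O(\ell^{1/2}p_a)$. By (1), all the margins have total volume $O(\ell^{1/2}\mu)$.

The $O(\tau(T_i)/h)$ uncovered samples of $T_i$ account for length $O(\tau(T_i)L)$. Over all curves they contribute volume $O(\omega L\mu)=O(\ell^2\mu)$. □

Suppose $p_a\ge\gamma t_a$ for all $a$, where $\gamma=O(\ell^{-1/2})$. Then (1) and Lemma 3.3 give $\mu\ge\gamma(V-O(\ell^{1/2}\mu))$, and hence
$$\mu=\Omega(\gamma V).\tag{2}$$

**Theorem 3.4.** *The following hold for every clustering of a spread input.*

1. *Its cost $\mu$ is $\Omega(n^{7/9})$.*
2. *For $M\ge1$, the assignments with $t_a\notin[1/M,M]$ have total volume $\omega\sum t_a=O(M^{-1/5}\mu)$.*
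3. *If all assigned subtrajectories are whole trajectories, then $\mu=\Omega(n^{4/5})$.*
4. *If the points of each pathlet are collinear and $Y_i''\ge1$ for all $i$, then $\mu=\Omega(n^{4/5})$.*

*Proof.* Lemma 3.2 gives $p_a=\Omega(t_a\max\{t_a^{-1/4},t_a^{1/5}\})$. Parts 1 and 2 follow from (2) and (1), respectively. For parts 3 and 4 it suffices to show $p_a=\Omega(\ell^{-1/5}t_a)$, since $\ell^{-1/5}V=\Theta(n^{4/5})$.

In part 3, either $t_a\ge L/2$ or $r_a\ell^2\ge L/4$, and both cases give this bound.

In part 4, the bound is immediate if $t_a\le\ell^{4/5}$ or $r_a\ell^2\ge t_a/3$. Otherwise the subtrajectory has original width at least $t_a\ell/3$, which is much larger than $h$. Its two ends and a sample near its middle form a triangle of area $\Omega((t_a\ell)^3)$ and diameter $O(t_a\ell)$. All three points are within $r_a\ell^3$ of a line. Hence $r_a=\Omega(t_a^2/\ell)=\Omega(\ell^{-1/5}t_a)$. □

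## 4 A UNIVERSAL DICTIONARY

The matching upper bound uses the lattice of [3, 15].

**Lemma 4.1.** *Let $I$ have length $u\le1$, and let $e\ge u^3$. There is a set of $O\big(\prod_{j=0}^2(1+\ell^{j-3}u^j/e)\big)$ parabolas such that every curve is within $O(e)$ of one of them on $I$.*

*Proof.* On $I$, a curve is within $O(u^3)$ of a Taylor parabola. For $j=0,1,2$, round the $j$-th derivative of that parabola at the left end of $I$ to a multiple of $e/u^j$. □

Divide $[0,L]$ into $\lceil L\rceil$ equal intervals and take $e=1$. Sample the resulting $O(V)$ arcs with original spacing $\Theta(h)$. Each trajectory is then covered by $\lceil L\rceil$ assignments of error $O(1)$, for a total cost of $O(V)$.

The arcs have $O(V\ell/h)=O(m)$ points in total. Finite differences of the interpolated samples give the required derivatives to within $O(1)$, so the assignments take $O(m)$ time.

The cost bound extends beyond graphs. Consider unit-speed $C^3$ curves in $[-B,B]^2$, of length between $1/B$ and $B$, with second and third derivatives bounded by $B$. Suppose they are sampled with steps at most $h$.

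Cut each curve into $O(1)$ parts along which the tangent turns by at most $\pi/8$. After a rotation by a multiple of $\pi/2$, each part is the left-to-right graph, over some interval, of a function with three bounded derivatives. Use a separate copy of the dictionary for each part number and rotation.

Let $u_*=\Theta(\ell^2)$ be a power of two. Enlarge each part's interval so that its ends are multiples of $u_*$, and split it into unit intervals and $O(\log n)$ shorter dyadic intervals. With $e=1$, Lemma 4.1 supplies $O(\ell^{-6}+u^2V)$ parabolas over all dyadic intervals of length $u\in[u_*,1]$. These counts sum to $O(V)$. The enlargement has original length $O(\ell^3)$, so all errors remain $O(1)$, and each curve has $O(L)$ assignments.

Combining this with Lemma 2.1 and Theorem 3.4 gives the growth rate.

**Theorem 4.2.** *Any $n$ trajectories sampled from such planar curves have a gap-free clustering of cost $O(n^{7/9})$, with a dictionary of parabolic arcs that is independent of the curves. For smooth inputs it can be computed in $O(m)$ time. The worst-case optimal cost of a smooth input is $\Theta(n^{7/9})$, and every spread input attains this order.*

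## 5 THE APPROXIMATION SCHEME

We will split a spread input into independent problems of bounded complexity. This requires that all pathlets have widths and errors bounded in terms of $\eta$, with widths also bounded away from zero. Theorem 3.4 says that pathlets of extreme width cover little volume. We cannot simply delete them, because leaving a constant fraction of the input uncovered costs $\Theta(n)$. We must also fill the holes they leave, which may be numerous and of many different sizes.

### 5.1 From pathlets to bundles

A *bundle* consists of a closed interval $I\subseteq[0,L]$, a set of member curves, and a radius $e_i\ge0$ for each member, such that $|y_i-y_j|\le e_i+e_j$ on $I$. Equivalently, some function $\varphi$ satisfies $|y_i-\varphi|\le e_i$ on $I$ for all members. One such function is $\varphi=\max_i(y_i-e_i)$.

The weight $w_i(s)=(1+Y_i'(\ell s)^2)^{-1/2}$ converts vertical distance into perpendicular distance. It is $\Theta(1)$ and $O(\ell)$-Lipschitz. The *cost* of a bundle is $1+\omega\sum_i w_ie_i$, with the weights evaluated at the left end of $I$. A bundle is *$M$-tame* if $1/M\le|I|\le M$ and all its radii are at most $M$.

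**Lemma 5.1.** *For every $\eta>0$ there is an $M$ with the following property. Every sufficiently large spread input has a family of $M$-tame bundles, of total cost at most $\mathrm{OPT}+\eta V$, in which the bundles of each curve cover $[0,L]$.*

*Proof.* Start with a clustering of cost $\mu\le\mathrm{OPT}+1=O(V)$, priced as in Section 3. Let $Z$ be a large constant.

*Step 1: choosing a threshold.* For $\Lambda>1$, let $\alpha=\omega\sum t_a$, summed over the assignments with $p_a>\Lambda t_a$. Let $X$ be the total opening and assignment cost of the pathlets with width in $[\Lambda^{-5},\Lambda^{-2})$.

Choose $\Lambda$ so that $\ln\ln\ln\Lambda$ is uniform in $[Z,2Z]$. Its density is $1/(Z\Lambda\ln\Lambda\ln\ln\Lambda)$. An assignment counts toward $\alpha$ only when $\Lambda<p_a/t_a$, so
$$\mathbb E[\alpha\Lambda\ln\Lambda]\le\frac{\omega}{Z}\sum_a p_a\le\frac\mu Z .$$
A pathlet of width $t$ counts toward $X$ only when $t^{-1/5}\le\Lambda<t^{-1/2}$. The integral of $1/(\Lambda\ln\Lambda)$ over that range is $\ln(5/2)<1$, so $\mathbb E[X\ln\ln\Lambda]\le\mu/Z$. We may therefore fix $\Lambda$ with
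$$\alpha\Lambda\ln\Lambda+X\ln\ln\Lambda=O(V/Z).\tag{3}$$
The value $\Lambda$ depends on the input, but it lies in a bounded range determined by $Z$.

Delete the assignments with $p_a>\Lambda t_a$. Let $G_i\subseteq[0,L]$ be the relatively open set missed by the remaining intervals $I_a$ of curve $i$. By Lemma 3.3, these sets have total volume at most $\alpha+o(V)$. From now on $\alpha$ denotes their total volume, and (3) still holds.

*Step 2: forming and extending bundles.* By Lemma 3.2, the remaining assignments satisfy
$$t_a=\Omega(\Lambda^{-4}),\qquad t_a=O(\Lambda^5),\qquad r_a\le p_a\le\Lambda t_a,\qquad p_a=\Omega(\Lambda^{-3}).$$
Consider two curves still assigned to the same pathlet. Lemmas 3.1 and 2.2(1) show that their original slopes differ by $O_\Lambda(\ell^2)$ there. Thus the factor $W$ in Lemma 3.1 is within $o(1)$ of both $1/w_i$ and $1/w_j$. By Lemma 2.2(2), the bound of Lemma 3.1 extends to all of $I_a$ with an additive loss of $o(1)$.

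Each pathlet that is still used therefore yields a bundle with radii $r_a/w_i+o(1)=O(p_a)$. The remaining assignments have total mass $O_\Lambda(V)$, so these bundles cost at most $\mu+o(V)$.

Call the present interval of a bundle its *core*, and let $t$ denote its length. Call the bundle *short* if $t<\Lambda^{-2}$, and *long* otherwise. For large $Z$, every core has length at least $\Lambda^{-5}$, so there are at most $X$ short bundles.

Choose $u_0\in[\Lambda^{-3}/2,\Lambda^{-3}]$ with $L/u_0$ an integer. Within $[0,L]$, extend each long bundle by $u_0$ on both sides, and each short bundle by $t$ on both sides. Put $t'=\min\{t,1\}$ and note that $t'^3=O(p_a)$. By Lemma 2.2(2), an extension by $\delta$ increases each radius by $O(p_a\delta/t')$. The total cost rises by $O(V/\Lambda+X)+o(V)$.

*Step 3: decomposing the holes.* Divide $[0,L]$ into *top blocks* of length $u_0$. A *block* is a top block or one of its closed dyadic subintervals. A block is *heavy* for curve $i$ if more than half of it lies in $G_i$. It is *critical* for $i$ if it is the parent of a maximal heavy block.

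Since $G_i$ is relatively open, each of its points lies in a heavy top block or in a critical block. The maximal heavy blocks of a curve have disjoint interiors. Summed over curves, the heavy top blocks therefore have volume at most $2\alpha$, and the critical blocks have volume at most $4\alpha$.

Ignore any critical block that is already covered by one extended bundle of its curve. Let $J$ be a remaining critical block of curve $i$, of length $u$. Every core of $i$ that meets $J$ belongs to a short bundle and has length $t<u$, since otherwise its extension would cover $J$. These cores cover at least half of $J$, because $J$ is not heavy. In particular $u=\Omega(\Lambda^{-4})$, so only $O(\ln\Lambda)$ values of $u$ occur.

*Step 4: covering critical blocks.* In every block of one of these lengths, choose $k_0=\lceil\log_2\Lambda\rceil$ independent uniform points $\xi_1,\dots,\xi_{k_0}$. All curves use the same points. Also fix a reference member $y_b$ of each short bundle $b$.

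For a remaining critical block $J$ of curve $i$, let $k$ be the first index with $\xi_k\notin G_i$. If there is no such index, say that $J$ *fails* for $i$. Otherwise choose a bundle $b$ of curve $i$ whose core contains $\xi_k$, and let $t$ be the length of that core.

The difference $D=y_i-y_b$ is $O(\Lambda t)$ on the core. Lemma 2.2(1) gives $|D'(\xi_k)|=O(\Lambda)$ and $|D''(\xi_k)|=O(\Lambda/t)$. Hence
$$D(s)=\tfrac12D''(\xi_k)(s-\xi_k)^2+O(\Lambda u)\qquad\text{for } s\in J.$$
Put $\varepsilon_k=2^{k/2}\Lambda u\ln\Lambda$. Round $\frac12D''(\xi_k)$ *toward zero* to a multiple $\kappa$ of $\varepsilon_k/u^2$. Then $y_i$ is within $O(\varepsilon_k)$ of $y_b+\kappa(s-\xi_k)^2$ on $J$. Create one bundle on $J$ for each distinct function that arises in this way, and put each curve in the bundle of its function.

Index $k$ is selected with probability at most $2^{1-k}$. The expected radius is thus $O(\Lambda u\ln\Lambda)$, and all the new radii have expected cost $O(\alpha\Lambda\ln\Lambda)$.

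To count the new bundles, fix $b$ and a length $u>t$. For each $k$, the expected number of blocks of length $u$ whose $k$-th point lies in the core of $b$ is $t/u$.

* For such a block and index, the number of possible nonzero values of $\kappa$ is
$$O\!\left(\frac{\Lambda/t}{\varepsilon_k/u^2}\right)=O\!\left(\frac ut\cdot\frac{2^{-k/2}}{\ln\Lambda}\right).$$
This holds even when the expression is below $1$, because we rounded toward zero. Summing over $k$ and $u$ gives $O(1)$ bundles in expectation.
* When $\kappa=0$, the function is $y_b$ regardless of $k$. This gives at most $\min\{2,k_0t/u\}$ bundles in expectation. The sum over the dyadic lengths $u>t$ is $O(\ln k_0)=O(\ln\ln\Lambda)$.

The expected number of new bundles is therefore $O(X\ln\ln\Lambda)$.

*Step 5: covering what remains.* For each curve, mark its heavy top blocks and the top blocks that contain one of its failed blocks. A block fails with probability at most $1/\Lambda$, and $u_0/u=O(\Lambda)$. So the expected marked volume is $O(\alpha)$.

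Cover the marked blocks using Lemma 4.1 with $e=\Lambda u_0\ln\Lambda$. Over all top blocks this creates $O(Vu_0^2/e^3)=O(V/\ln^3\Lambda)$ bundles. Their radii have expected cost $O(\alpha e/u_0)=O(\alpha\Lambda\ln\Lambda)$.

Every curve is now covered. By (3), the expected total cost is at most $\mathrm{OPT}+O(V/Z)+o(V)$, so some outcome achieves this bound. All bundles are $\Lambda^{O(1)}$-tame. Taking $Z$ to be a large multiple of $1/\eta$ completes the proof. □

### 5.2 Dissection

Fix a large integer $R$, put $K=R^6$, and choose a *shift* $(\sigma_0,\sigma)\in[0,R)\times[0,K)^3$. The *slabs* are the intervals $[s_0,s_0+R]\subseteq[1,L-1]$ with $s_0\in\sigma_0+R\mathbb Z$.

In each slab, give each curve a *label* in $\mathbb R^3$ that is within $1$, in each coordinate, of its *jet* $(y_i,y_i',y_i'')(s_0)$. A *cell* is a slab together with a cube of the grid $\sigma+K\mathbb Z^3$ that meets the box $\prod_{j=0}^2[-B\ell^{j-3}-1,\,B\ell^{j-3}+1]$. A curve belongs to the cell containing its label. There are $O(V/(RK^3))$ cells.

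For a cell $C$, let $q_C$ be the parabola whose jet at $s_0$ is the lower corner of the cube. Put $\theta_C=\ell^2q_C'(s_0)$ and $w_C=(1+\theta_C^2)^{-1/2}$. Identify the slab with $[0,R]$. Let $\nu_C$ be the measure that gives mass $\omega w_C$ to the function $y_i-q_C$ for each curve $i$ of the cell.

There is a constant $H=O_R(1)$ such that all these functions lie in the compact set $\mathcal K$ of $H$-Lipschitz functions $[0,R]\to[-H,H]$. By (S2), we may also assume that $\nu_C$ has total mass at most $H$.

**The local problem.** A *piece* $(I,\varphi)$ is a closed interval together with a continuous function on it. A *local dictionary* $\mathcal D$ is a finite set of pieces whose intervals cover $[0,R]$. Let $\operatorname{cost}(g,\mathcal D)$ be the minimum of $\sum\sup_I|g-\varphi|$ over the subsets of $\mathcal D$ that still cover $[0,R]$. For a measure $\nu$ on functions, the *value* of $\mathcal D$ is
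$$|\mathcal D|+\int\operatorname{cost}(g,\mathcal D)\,d\nu(g).$$
Let $F(\nu)$ be the infimum of these values.

Write $\|\nu-\nu'\|$ for the supremum of $|\int\chi\,d(\nu-\nu')|$ over all $1$-Lipschitz functions $\chi:\mathcal K\to[-1,1]$. Call $\mathcal D$ *small* if $|\mathcal D|\le1+H^2$ and its functions belong to $\mathcal K$.

**Lemma 5.2.** *For measures on $\mathcal K$ of mass at most $H$, the infimum defining $F$ may be restricted to small dictionaries. Moreover, $|F(\nu)-F(\nu')|=O_R(\|\nu-\nu'\|)$.*

*Proof.* The single piece $([0,R],0)$ has value at most $1+H^2$, which gives the bound on $|\mathcal D|$. In any piece, replace $\varphi$ by $\sup_{g\in\mathcal K}(g-\sup_I|g-\varphi|)$, truncated to $[-H,H]$. This function belongs to $\mathcal K$, and on $I$ it is no farther than $\varphi$ from any $g\in\mathcal K$. Finally, for small $\mathcal D$, the function $\operatorname{cost}(\cdot,\mathcal D)$ is bounded by $O_R(1)$ and is $O_R(1)$-Lipschitz. □

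**Lemma 5.3.** *Given a small dictionary for each cell, there is a gap-free clustering whose cost is at most the sum of their values plus $o(V)$.*

*Proof.* Consider a piece $(I,\varphi)$ of a cell $C$, and a function $g=y_i-q_C$ that uses it. Enlarge $I$ by $\ell$ on each side, extending $\varphi$ by constants outside $[0,R]$. Let $\Gamma$ be the graph of $q_C+\varphi$ over the enlarged interval.

In original coordinates, both $\Gamma$ and the nearby part of the curve have slope $\theta_C+O_R(\ell)$. Their vertical distance is at most $d=\ell^3(\sup_I|g-\varphi|+o(1))$.

Rotate the plane so that $(1,\theta_C)$ is horizontal. Both curves become graphs of $O_R(\ell)$-Lipschitz functions. A vertical displacement $d$ becomes a displacement of height $w_Cd$ and width at most $d$. Matching points with equal new abscissas therefore puts $\Gamma$ within continuous Fréchet distance $(w_C+O_R(\ell))d$ of an arc of the curve. This arc contains the part of the curve above $I$, since $d=O_R(\ell^3)$ while the enlargement has original length $\ell^2$.

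Sample $\Gamma$ with spacing $\Theta(h)$ to obtain a pathlet, and assign to it the samples on the arc. As $h=o(\ell^3)$, the error is at most $w_C\sup_I|g-\varphi|+o(1)$. Each curve has $O_R(1)$ assignments per slab, so the $o(1)$ terms cost $o(V)$ in total.

The two end intervals outside the slabs have length $O(R)$. The arcs of Section 4 cover them at cost $O(R\ell^{-6})=o(V)$. □

**Lemma 5.4.** *Fix $\eta>0$, and let $R$ be sufficiently large. Choose the shift uniformly, either from its whole box or from the integer points of that box. Then every sufficiently large spread input satisfies*
$$\mathbb E\sum_C F(\nu_C)\le\mathrm{OPT}+\eta V.$$

*Proof.* Apply Lemma 5.1 with $\eta/2$. For each bundle, consider the cells whose slab meets its interval and which contain one of its members. Give each such cell the piece obtained by restricting $\max_i(y_i-e_i)-q_C$ to the common interval. Also give every cell the piece $([0,R],0)$, at total cost $O(V/(RK^3))$.

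For $R>M$, a bundle meets at most two slabs, and it meets two with probability $O_M(1/R)$. Consider a slab that it meets. By Lemma 2.2(1) and Taylor's formula, the labels of its members differ by $O_M(R^3)$. They therefore occupy at most eight cubes, and they occupy more than one with probability $O_M(R^3/K)$.

The weights of the members differ from $w_C$ by $o(1)$. Thus the expected cost of all pieces arising from the bundle, with their assignments, is at most $1+O_M(1/R)+o(1)$ times the cost of the bundle. Summing over bundles proves the lemma. □

### 5.3 Algorithm and analysis

Choose $R$ by Lemma 5.4, and then a sufficiently small constant $\delta>0$. Fix a grid of spacing $\delta$ on $[0,R]$, and a finite $\delta$-net of $\mathcal K$ consisting of piecewise-linear functions. A *candidate* is a small dictionary whose intervals end on the grid and whose functions belong to the net. There are $O_{R,\delta}(1)$ candidates.

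For each integer shift, the algorithm distributes the curves among the cells. In each cell it estimates the value of every candidate and keeps the best. It then applies the construction of Lemma 5.3 to the shift with the least total value.

**Running time.** Linear interpolation of the samples evaluates $y_i$ to within $O(h^2/\ell^3)=o(1)$. Finite differences with a small constant step therefore give valid labels. Evaluation on the grid estimates each $\sup_I|g-\varphi|$ to within $O_R(\delta)+o(1)$.

There are constantly many shifts. For each, the algorithm scans the samples and then spends constant time on each of the $O(nL)=O(m)$ curve–slab pairs and each of the $O(V)$ cells. The output pathlets have $O_R(V\ell/h)=O(m)$ points.

**Approximation factor.** Enlarge the intervals of a small dictionary to the grid, and round its functions to the net. This changes its value by $O_R(\delta)$, so the dictionary selected in cell $C$ has value at most $F(\nu_C)+O_R(\delta)+o(1)$. By Lemmas 5.3 and 5.4, the output costs at most
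$$\mathrm{OPT}+\eta V+O_R(\delta)V+o(V).$$
Theorem 3.4 gives $V=O(\mathrm{OPT})$. Decreasing $\eta$ by a constant factor yields the main algorithmic result.

**Theorem 5.5.** *For every fixed $\eta>0$, a deterministic $O(m)$-time algorithm computes a clustering of cost at most $(1+\eta)\mathrm{OPT}$ for every sufficiently large spread input. In particular, for independent regular functions it does so with probability $1-2^{-\Omega(n^{1/9})}$.*

## 6 THE LIMIT LAW

Let $Y_1,Y_2,\dots$ be independent copies of a regular function $Y$. The vector of difference quotients of orders $0$ through $3$ at $x$ has density at most $B$. As the step tends to zero, it converges to $(Y,Y',Y'',Y''')(x)$. Hence this limit has a density $f(x,z,v)\le B$, where $z=(z_0,z_1,z_2)$ is the jet and $v$ is the third derivative. We take $f$ jointly measurable. It vanishes unless $(x,z)\in\mathcal X=[0,1]\times[-B,B]^3$ and $|v|\le B$.

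### 6.1 The cost density

Let $\psi\ge0$ be a bounded measurable function on $\mathbb R$ with bounded support. For a real $R>0$ and an axis-parallel box $Q\subset\mathbb R^3$, let $\nu(R,Q,\psi)$ be the image of the measure $dz\,\psi(v)\,dv$ on $Q\times\mathbb R$ under the map
$$(z,v)\longmapsto\big(s\mapsto z_0+z_1s+z_2s^2/2+vs^3/6\big),\qquad s\in[0,R].$$
Define
$$\Phi(\psi)=\inf_{R,Q}\frac{F(\nu(R,Q,\psi))}{R\,|Q|}.$$
Write $\Phi_R(\psi)$ for this quotient when $Q=[0,K]^3$ and $K=R^6$.

**Lemma 6.1.** *For $0\le\psi\le B$ supported in $[-B,B]$, the values $\Phi_R(\psi)$ are uniformly bounded and tend to $\Phi(\psi)$ as the integer $R$ tends to infinity. Moreover, for all $\psi$, all $\gamma,\lambda>0$ and all $v_0\in\mathbb R$,*
$$\Phi\Big(v\mapsto\frac\gamma\lambda\,\psi\Big(\frac{v-v_0}\lambda\Big)\Big)=\gamma^{7/9}\lambda^{1/9}\,\Phi(\psi).\tag{4}$$

*Proof.* By definition, $\Phi_R\ge\Phi$. For the reverse bound, fix $R_0$, $Q_0$ and a local dictionary $\mathcal D_0$ for $\nu(R_0,Q_0,\psi)$. Cover $[0,R]$ by $\lceil R/R_0\rceil$ intervals of length $R_0$.

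At the left end $s$ of one of these intervals, the cubic with parameters $(z,v)$ has jet $U_sz+v\,(s^3/6,s^2/2,s)$. Here $\det U_s=1$, and the entries of $U_s^{-1}$ are $O(R^2)$. So the pair consisting of the jet and $v$ has density at most $\psi(v)$.

Tile $\mathbb R^3$ by translates of $Q_0$. The tiles reached from $z\in[0,K]^3$ and $|v|\le B$ lie in the image under $U_s$ of a cube of side $K+O_{Q_0}(R^5)$. There are at most $(1+O_{Q_0}(1/R))K^3/|Q_0|$ of them. For each, use a copy of $\mathcal D_0$ shifted by the corresponding parabola and restricted to $[0,R]$.

It follows that $\limsup_R\Phi_R(\psi)$ is at most the value of $\mathcal D_0$ divided by $R_0|Q_0|$. This proves convergence. Taking $R_0=1$, $Q_0=[0,1]^3$ and the zero function gives the uniform bound.

For (4), translating $v$ adds the same cubic to every function and leaves $F$ unchanged. Next, stretch abscissas by $a$, stretch ordinates by $b$, and divide masses by $b$. This also preserves $F$. It multiplies $R|Q|$ by $b^3a^{-2}$, and it transforms $\psi$ as in (4) with $\lambda=ba^{-3}$ and $\gamma=a^3b^{-4}$. Every pair $(\gamma,\lambda)$ arises in this way, and $\gamma^{7/9}\lambda^{1/9}=a^2b^{-3}$. □

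### 6.2 Convergence

Use exact jets as labels and a uniform real shift. Put $w(z)=(1+z_1^2)^{-1/2}$.

**Lemma 6.2.** *For fixed $R$, almost surely,*
$$\frac1V\,\mathbb E_{\rm shift}\sum_CF(\nu_C)\ \longrightarrow\ \int_{\mathcal X}\Phi_R\big(w(z)f(x,z,\cdot)\big)\,dx\,dz .$$

*Proof.* By Lemma 2.1 and Borel–Cantelli, almost surely the input is spread for all large $n$.

Index each cell by its lower corner $(x,z)$ in original coordinates. The corners form a uniformly shifted lattice whose fundamental domain has volume $RK^3/V$. The left side thus equals $(RK^3)^{-1}\int F(\nu_{x,z})\,dx\,dz$, integrated over a box that converges to $\mathcal X$. The integrand is $O_R(1)$. By Lemma 5.2, with $H$ large enough to include the measures below, it suffices to show that
$$\int\big\|\nu_{x,z}-\nu\big(R,[0,K]^3,w(z)f(x,z,\cdot)\big)\big\|\,dx\,dz\longrightarrow0 .$$
We make three replacements.

First, replace $\nu_{x,z}$ by its expectation. Fix $\delta>0$ and partition $\mathcal K$ into finitely many measurable sets of diameter at most $\delta$. The number of curves of the cell in each set is binomial with mean $O_R(\ell^{-3})$, and each curve has mass $O(\ell^3)$. By Chernoff's bound, $\|\nu_{x,z}-\mathbb E\nu_{x,z}\|=O_R(\delta)$ except with probability $\exp(-\Omega_{R,\delta}(n^{1/3}))$.

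This norm is always at most polynomial in $n$. So the contribution of the exceptional corners to the integral has exponentially small expectation. By Markov's inequality and Borel–Cantelli, it tends to zero almost surely. Now let $\delta$ tend to zero along a sequence.

Second, within the expectation, replace each curve by its cubic Taylor polynomial at the left end of the slab. The curve moves by at most $R^3\operatorname{osc}$, where $\operatorname{osc}$ is the modulus of continuity of $Y'''$ at distance $R\ell$. For fixed $x$, a curve belongs to the cell for a set of corners $z$ of volume $K^3\ell^6$, and the total mass is $\ell^{-6}$. The integrated change is therefore $O_R(\mathbb E\operatorname{osc})$, which tends to zero by dominated convergence.

The resulting measure on cubics has density
$$w(z)\,f\big(x,\ z+(\ell^3\zeta_0,\ell^2\zeta_1,\ell\zeta_2),\ v\big),\qquad(\zeta,v)\in[0,K]^3\times\mathbb R .$$
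Third, remove the displacement of $z$. The integrated change in total variation tends to zero, because translation is continuous in $L^1$. □

Lemmas 5.3 and 5.4 show that, for every $\eta>0$ and all large $R$, the left side in Lemma 6.2 is eventually within $\eta$ of $\mathrm{OPT}/V$. Let $R\to\infty$, using Lemma 6.1 and dominated convergence, and then let $\eta\to0$. Equation (4) extracts the factor $w(z)^{7/9}$. Restoring $c_1$ gives the limit law.

**Theorem 6.3.** *For independent copies of a regular function, almost surely,*
$$\lim_{n\to\infty}\frac{\mathrm{OPT}}{n^{7/9}}=c_1^{2/9}c_3^{7/9}\int_{\mathcal X}(1+z_1^2)^{-7/18}\,\Phi\big(f(x,z,\cdot)\big)\,dx\,dz .$$
*The limit is positive and finite, and it does not depend on $c_2$.*

For example, suppose the jet at $x$ has density $\gamma(x,z)$, and that, given the jet, $Y'''(x)$ is uniform on an interval of length $\lambda(x,z)$. This holds for cubics whose coefficients are uniform in a convex body. By (4), the integrand is then
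$$\beta\,(1+z_1^2)^{-7/18}\,\gamma^{7/9}\lambda^{1/9},\qquad\text{where }\beta=\Phi(\mathbf 1_{[0,1]}).$$
The constant $\beta$ is universal, and Theorem 3.4 shows that it is positive.

## 7 CONCLUSION

Smoothness alone lets a pathlet dictionary reduce the cost of $n$ densely sampled planar trajectories to $O(n^{7/9})$, and this exponent is optimal. On spread inputs, good pathlets have essentially one length scale. That makes the problem local, which leads to both the approximation scheme and the limit law.

We have not evaluated $\beta$. Theorems 5.5 and 6.3 are proved only for graphs of functions, and it is natural to seek versions for curves that turn freely. Other open questions are whether the dependence on $\eta$ can be made practical, and how the growth rate changes when the sampling step exceeds $n^{-1/3}$.

## REFERENCES

[1] P. K. Agarwal, K. Fox, K. Munagala, A. Nath, J. Pan, and E. Taylor. 2018. Subtrajectory clustering: Models and algorithms. In *Proc. PODS*.

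[2] H. A. Akitaya, F. Brüning, E. Chambers, and A. Driemel. 2021. Subtrajectory clustering: Finding set covers for set systems of subcurves. arXiv:2103.06040.

[3] E. Arias-Castro, B. Efros, and O. Levi. 2007. Networks of polynomial pieces with application to the analysis of point clouds and images. arXiv:0709.0258.

[4] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. 2005. Facility location in sublinear time. In *Proc. ICALP*.

[5] J. Beardwood, J. H. Halton, and J. M. Hammersley. 1959. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55.

[6] A. P. Calderón and A. Zygmund. 1952. On the existence of certain singular integrals. *Acta Math.* 88.

[7] C. Chen, H. Su, Q. Huang, L. Zhang, and L. Guibas. 2013. Pathlet learning for compressing and planning trajectories. In *Proc. ACM SIGSPATIAL*.

[8] J. Conradi and A. Driemel. 2025. Subtrajectory clustering and coverage maximization in cubic time, or better. arXiv:2504.17381.

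[9] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. 2026. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336.

[10] T. Eiter and H. Mannila. 1994. Computing discrete Fréchet distance. Tech. Rep. CD-TR 94/64, TU Vienna.

[11] M. L. Fisher and D. S. Hochbaum. 1980. Probabilistic analysis of the planar K-median problem. *Math. Oper. Res.* 5.

[12] D. S. Hochbaum and W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.

[13] I. van der Hoog, T. van der Horst, and T. Ophelders. 2024. Faster, deterministic and space efficient subtrajectory clustering. arXiv:2402.13117.

[14] R. M. Karp. 1977. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.* 2.

[15] A. N. Kolmogorov and V. M. Tikhomirov. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

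[16] J.-G. Lee, J. Han, and K.-Y. Whang. 2007. Trajectory clustering: A partition-and-group framework. In *Proc. ACM SIGMOD*.

[17] R. R. Mettu and C. G. Plaxton. 2003. The online median problem. *SIAM J. Comput.* 32.

[18] C. H. Papadimitriou. 1981. Worst-case and probabilistic analysis of a geometric location problem. *SIAM J. Comput.* 10.

[19] D. A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

[20] P. L. Zador. 1982. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.
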